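# The Sample Complexity of Assortment Optimization under a Single Transition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data a seller needs in order to use the single transition choice model of Nip, Wang and Wang. In this model, a customer who arrives at an unavailable product is shown a recommended subset of the assortment, and her response is governed by about $n^2$ transition weights. We assume that revenues are known and lie in $[0,1]$, that the seller observes arrivals and experiments adaptively, and that recommended sets have no size limit. The weights are unknown, unrelated and unbounded.

We show that $\tilde O(n/\epsilon^2)$ customers suffice to find an assortment and recommended sets whose expected revenue is within $\epsilon$ of optimal. This is tight up to logarithmic factors. If at most $K$ products can be offered, $\tilde O(n^2/(K\epsilon^2))$ customers suffice, which is again tight when $K\ge\log_2n+2$ and $\epsilon\le c/\log^3n$. For such $\epsilon$, predicting the revenues of all assortments takes $\tilde\Omega(n^2/\epsilon^2)$ customers, so unconstrained optimization needs far less data than prediction. The upper bound extends to joint assortment optimization and customization. Our learner solves one offline instance, an NP-hard task, and it inherits the ratio of any approximation algorithm used in its place. We give a polynomial time algorithm with ratio arbitrarily close to $4/9$ for every $K$.

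## 1. Introduction

An online retailer sees which product a customer is looking for. If that product is unavailable, the retailer decides what to show her next. Nip, Wang and Wang (2017) captured this situation by the Markov chain choice model with single transition (MCST). The seller chooses an assortment and, for each product left out, a set of substitutes to recommend. They studied this problem with known parameters and listed estimation as an open direction.

Estimation looks like a serious obstacle to using the model. Each of the $n$ products has its own vector of $n$ transition weights, and in a large catalog a typical product receives far fewer than $n$ visits. Most transitions will never be observed. Nor can rare transitions be ignored: a substitute that is almost never chosen from a long list may earn all the revenue once its rivals are withheld. The usual remedy is to assume structure, such as low rank.

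In this paper, we show that no such assumption is needed. For fixed accuracy, a polylogarithmic number of customers per product is enough to make all the decisions of the model. With $\epsilon$ denoting the additive loss in expected revenue, and under the observation model of Section 3, our contributions are the following.

1. When at most $K$ products can be offered, $\tilde O(n^2/(K\epsilon^2))$ customers suffice, and the experiments themselves respect the capacity. For the original problem, $K=n$, this is $\tilde O(n/\epsilon^2)$. With $m$ observed customer types, the bound is $\tilde O(n(1+m/K)/\epsilon^2)$ (Theorem 1).
2. For the MCST model, the bound is optimal up to logarithmic factors when $K=n$. It is optimal for every $K\ge\log_2n+2$ when $\epsilon\le c/\log^3n$ (Theorem 2 and Corollary 1). In this range a seller with a larger shelf needs *less* data. For the same $\epsilon$, predicting the revenues of all assortments takes $\tilde\Omega(n^2/\epsilon^2)$ customers.
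3. The learner runs in polynomial time apart from one call to an offline solver, whose approximation ratio it preserves. We give an offline algorithm with ratio arbitrarily close to $4/9$ for every capacity (Theorem 3).

The upper bound rests on a link between statistical error and marginal value. We design experiments under which the revenue of an assortment is hard to estimate only if the products outside it have a large total marginal value as recommendations. Such an assortment can be improved by a swap. Thus, although the fitted model may be badly wrong elsewhere, it is accurate enough at the true optimum and at its own local optima.

Section 2 reviews the literature and Section 3 defines the problem. Section 4 presents the learner, Section 5 the lower bounds, and Section 6 the offline algorithm. Section 7 concludes. All proofs are in the Appendix.

## 2. Related Work

The MCST model modifies the Markov chain choice model of Blanchet, Gallego and Goyal (2016). Nip, Wang and Wang (2017) prove that its assortment problem is NP-hard, analyze revenue-ordered assortments, and give a mixed integer program. The journal version (2021) adds approximation algorithms for special cases. Gupta and Hsu (2017) study identification of the Markov chain model from choice probabilities.

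A closely related problem is joint assortment optimization and customization (El Housni and Topaloglu 2023). The seller stocks $K$ products and shows each customer type a subset of them. With known parameters, Udwani (2021) obtains a ratio arbitrarily close to $1/2$, and El Housni and Hennebelle (2026) obtain $1/2$. That objective is monotone, whereas the MCST objective is not. Our offline algorithm builds on Udwani's observation that marginal values decrease along the revenue order. It is also related to the correlation gap bound of Ahmadnejadsaein and El Housni (2025).

Learning a single multinomial logit (MNL) model is well studied. Agrawal et al. (2019) and Saha and Gaillard (2024) bound regret, and Karpov and Zhang (2020) study pure exploration. Like Agrawal et al., we estimate weights by comparing purchases with no-purchases. Chierichetti et al. (2026) show that learning all choice distributions of one MNL model with arbitrary weights takes $\Theta(n\log n/\epsilon^2)$ adaptive queries. Like them, we screen the weights coarsely before estimating them. Treating $m$ types separately by such methods costs a number of customers proportional to $mn$. Kallus and Udell (2020) avoid this cost by assuming low rank. We know of no earlier guarantee that avoids it for unrelated weights.

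Two ideas from other areas are also relevant. The ratio $n/K$ appears as a degree cap in the coverage sketches of Bateni, Esfandiari and Mirrokni (2017). Hypercontractivity was used to limit what a transcript reveals about parities by Gavinsky et al. (2007), and our lower bound uses it in the same way.

## 3. Model

The products are $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with known revenues $1\ge r_1\ge\dots\ge r_n\ge0$. There are $m$ customer types. Type $j$ arrives with probability $\lambda_j$ and has a known first choice $a_j\in\mathcal N\cup\{\emptyset\}$.

A *policy* consists of an assortment $S$ and recommended sets $R_j\subseteq S$. It is feasible if $|S|\le K$, where $1\le K\le n$. If $a_j\in S$, a type $j$ customer buys $a_j$. Otherwise she buys $i\in R_j$ with probability $v_{ji}/(v_{j0}+v_j(R_j))$, where $v_{ji}\ge0$ and $v_j(R)=\sum_{i\in R}v_{ji}$. The no-purchase weight $v_{j0}$ is positive but may be arbitrarily small. We rescale it to $1$, so the other weights have no upper bound. The weight $v_{j,a_j}$ is never used, and we set it to zero.

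The MCST model is the case $m=n$, $a_j=j$. The customization model is the case in which $a_j=\emptyset$ for all $j$. Define

$$\mathrm{Rev}_j(R)=\frac{\sum_{i\in R}r_iv_{ji}}{1+v_j(R)},\qquad g_j(S)=\max_{R\subseteq S}\mathrm{Rev}_j(R),$$

$$F(S)=\sum_{j:a_j\in S}\lambda_jr_{a_j}+\sum_{j:a_j\notin S}\lambda_jg_j(S),\qquad \mathrm{OPT}=\max_{|S|\le K}F(S).$$

For every $R$ and $\theta$,

$$\mathrm{Rev}_j(R)-\theta=\frac{\sum_{i\in R}v_{ji}(r_i-\theta)-\theta}{1+v_j(R)}.\tag{1}$$

Hence $g_j(S)$ is the unique solution $\theta$ of

$$\sum_{i\in S}v_{ji}(r_i-\theta)^+=\theta,\tag{2}$$

and $\{i\in S:r_i>\theta\}$ is an optimal recommended set (Talluri and van Ryzin 2004).

A *learner* knows neither $\lambda$ nor $v$. In each of $T$ periods it offers an assortment and then observes the type of a new, independent customer. If her first choice is unavailable, it recommends any subset of the assortment and observes her response. At the end it outputs a feasible policy. The learner is *$\epsilon$-accurate* if, on every instance, the expected revenue of this policy is at least $\mathrm{OPT}-\epsilon$.

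We write $L=n/K$. The notation $x\lesssim y$ means $x=O(y)$ with an absolute constant. Tildes on $O$, $\Omega$ and $\Theta$ hide powers of $\log(mn/\epsilon)$.

## 4. Learning a Near-Optimal Policy

We begin with the main result. An *$\alpha$-approximate solver* takes known parameters and returns a set $S$ with $|S|\le K$ and $\mathbb E F(S)\ge\alpha\,\mathrm{OPT}$.

**Theorem 1.** *Let $0<\epsilon<1/2$. There is a learner that uses*

$$T=O\!\left(\frac{n(m+K)}{K\epsilon^2}\,\log^6\frac{mn}{\epsilon}\right)$$

*customers, never offers more than $K$ products, and outputs a feasible policy with expected revenue at least $\alpha\,\mathrm{OPT}-\epsilon$. It makes one call to an $\alpha$-approximate solver and otherwise runs in time polynomial in $m$, $n$ and $1/\epsilon$. With an exact solver it is $\epsilon$-accurate.*

### 4.1. Stable Assortments

The first lemma lets us exceed the capacity slightly and repair the violation afterwards.

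**Lemma 1.** *Let $(U,(R_j))$ be a policy with $|U|>K$, and let $S$ be a uniformly random $K$-subset of $U$. In expectation, the policy $(S,(R_j\cap S))$ earns at least a fraction $K/|U|$ of the original revenue. In particular, it loses at most $(|U|-K)/K$.*

For a type $j$ and a set $S$, let

$$\theta_j=g_j(S),\qquad R_j(S)=\{i\in S:r_i>\theta_j\},\qquad W_j=1+v_j(R_j(S)),$$

$$I_j(S)=\sum_{i\in\mathcal N}(r_i-\theta_j)^+\min\{1,v_{ji}/W_j\},\qquad J_j(S)=1+I_j(S)/L.$$

The quantity $I_j(S)$ will control the estimation error at $S$. It can be of order $n$. Call a set $S$ with $|S|\le K$ *stable* if $F(S\cup\{i\})\le F(S)+2/K$ for every $i$.

**Lemma 2.** *Every optimal assortment is stable. Any feasible assortment can be made stable in polynomial time without lowering $F$. If $S$ is stable, then $\sum_{j:a_j\notin S}\lambda_jJ_j(S)\le8$.*

### 4.2. The Experiments

Let $\eta$ be a sufficiently small constant multiple of $\epsilon$, rounded so that $1/\eta$ is an integer. Let $\kappa=\lceil C_0\ln(mn/\eta)\rceil$ for a sufficiently large absolute constant $C_0$.

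The learner first observes $\kappa m/\eta^2$ arrivals and records the type frequencies $\hat\lambda$. Type $j$ is *active* if $\hat\lambda_j\ge\eta/m$. Inactive types receive the estimate $\hat v_j=0$. For an active type, let

$$t_j=\text{the least power of two that is at least }\kappa(m+K)\hat\lambda_j/\eta,\qquad Q_j=\kappa t_j/\eta.$$

Next, the learner draws $\Lambda=\lceil\kappa L\rceil$ independent uniformly random assortments $B_1,\dots,B_\Lambda$ of size $\min\{K,\lfloor n/2\rfloor\}$. For type $j$, product $i$ belongs to *list* $\ell$ if $\ell$ is the first index with $i\in B_\ell$ and $a_j\notin B_\ell$. Each list is sorted by product index, so high revenues come first. We set $\hat v_{j,a_j}=0$.

Each $B_\ell$ is offered for $\Theta(\kappa^5(m+K)/\eta^2)$ periods. During these periods the learner runs Algorithm 1 on list $\ell$ of every active type, advancing a run whenever a customer of that type arrives. If some product $i\ne a_j$ is in no list of an active type $j$, or some run does not finish, the learner outputs the empty assortment.

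We omit the index $j$ when the type is fixed. The subroutine $\mathrm{Test}(A,b)$ recommends $A$ to $\kappa b$ customers. It answers *high* if the fraction of no-purchases is below $5/(6(1+b))$, and *low* otherwise. Except with probability $e^{-\Omega(\kappa)}$, high implies $v(A)\ge b$ and low implies $v(A)\le2b$. The empty set is low.

**Algorithm 1 (one list of one type).** The algorithm forms disjoint *cells*, each with a level and a rank. Products in cells are *sampled*. Every other product of the list is *censored* at some value $b$, which means that we set $\hat v_i=b$.

1. For $k=1,\dots,Q$, run $\mathrm{Test}(\cdot,1)$ on the remaining list.
   - If it is low, make it a cell of level $1$ and rank $k$, and go to Step 2.
   - Otherwise, use binary search to find a prefix $P$ that tests low and whose extension $P\cup\{p\}$ by the next product tests high. Call $P\cup\{p\}$ a *segment* and $p$ its *pivot*. Make $P$ a cell of level $1$ and rank $k$, and remove the segment from the list.

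   After $Q$ segments, censor all remaining products at $0$.
2. Every pivot starts at level $1$. For $b=1,2,4,\dots,t/2$, consider the pivots that have reached level $b$, in order. For the $k$th such pivot $p$:
   - If $k>Q/b$, censor $p$ at $b$.
   - Otherwise run $\mathrm{Test}(\{p\},2b)$. If it is high, $p$ reaches level $2b$. If it is low, make $\{p\}$ a cell of level $b$ and rank $k$.

   Censor the pivots that reach level $t$ at $t$.
3. Recommend each cell $C$ of rank $k$ to a Poisson number of customers with mean $5\kappa Q/k$. Let $Y_i$ count the purchases of $i\in C$, and let $Y_0(C)$ count the no-purchases. Set $\hat v_i=Y_i/\max\{1,Y_0(C)\}$.

For $i$ in a cell $C$ of rank $k$, define its *exposure*

$$E_i=\frac{5\kappa Q}{k(1+v(C))}.$$

Given the cells, all the counts are independent Poisson variables. The mean of $Y_i$ is $E_iv_i$, and the mean of $Y_0(C)$ is $E_i$.

A product gets little exposure only when much weight precedes it in the revenue order. To make this precise, let $v^*$ stand for either $v$ or $\hat v$, and define

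$$D_i^*(b)=\sum_{i'<i}\min\{v^*_{i'},b\}.$$

We write $D_i$ and $\hat D_i$ for the two versions. Lemmas 3–5 hold for all active types on one event of probability at least $1-\eta$, on which all runs finish.

**Lemma 3.** *The following hold for both choices of $v^*$.*

*(a) If $i$ is sampled at level $b$, then $b\le\max\{1,2v_i^*\}$ and*

$$\frac1{E_i}\lesssim\frac{\eta\,(\kappa b+D_i^*(b)/L)}{\kappa^2t}.$$

*(b) If $i$ is censored, then $\hat v_i\le v_i$. If also $\hat v_i<t$, then $\hat D_i(t)\gtrsim\kappa Lt/\eta$.*

*(c) For any $S$, with $\theta$, $R=R(S)$, $W$ and $J$ computed from $v^*$,*

$$\sum_{i\in R\text{ sampled}}\frac{v_i^*(r_i-\theta)}{E_i}\lesssim\frac{\eta W^2J}{\kappa t}.$$

### 4.3. From Estimates to Decisions

Let $\hat F$, $\hat g_j$ and $\hat J_j$ be computed from $(\hat\lambda,\hat v)$. Let $X$ be a fresh random set that contains each product independently with probability $\eta/L$.

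**Algorithm 2 (final policy).**

1. Run the solver on $(\hat\lambda,\hat v)$, and make its answer stable for $\hat F$. Call the result $\hat S$.
2. Let $S=\hat S\cup X$. If $|S|>K$, replace $S$ by a uniformly random $K$-subset.
3. Output $S$ with the recommended sets $R_j=\{i\in S:r_i>\hat g_j(\hat S)\}$.

The random products protect against poorly observed recommendations. A product is poorly observed only if it has many substitutes of at least the same revenue, and then $X$ contains enough of them.

Let $S^*$ be an optimal assortment for the parameters $(\hat\lambda,v)$. The next lemma says that the fitted model does not undervalue it, once $X$ is added.

**Lemma 4.** *If $a_j\notin S^*$, then*

$$\mathbb E_X\,\hat g_j(S^*\cup X)\ge g_j(S^*)-O\big(\eta J_j(S^*)+1/t_j\big).$$

The last lemma limits overfitting for all feasible assortments at once.

**Lemma 5.** *For every $S$ with $|S|\le K$, there are numbers $Z_j\ge0$ with $\sum_jZ_j\le\kappa(m+K)$ such that, whenever $a_j\notin S$,*

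$$\mathbb E_X\,\mathrm{Rev}_j\big(\{i\in S\cup X:r_i>\hat g_j(S)\}\big)\ge\hat g_j(S)-O\big(\eta\hat J_j(S)+(1+Z_j)/t_j\big).$$

Lemma 4 involves $J_j$ under the true weights, and Lemma 5 involves it under the estimated weights. Lemma 2 bounds the first at $S^*$ and the second at $\hat S$. This gives Theorem 1.

## 5. Lower Bounds

We now show that the dependence on $K$ in Theorem 1 is necessary. The bounds hold even if the learner may ignore the capacity while experimenting.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ such that every $\epsilon$-accurate learner for the customization model satisfies the following, for suitable revenues.*

*(a) If $K\ge2$ and $\epsilon\le c_1$, then $T\ge c_1m/\epsilon^2$.*

*(b) If $k$ is even, $2\le k<K$, $m\ge C_1k^4\ln n$ and $\epsilon\le c_1/k^3$, then*

$$T\ge c_1\,\frac{m^{1-1/k}\,n}{k^3K\epsilon^2}.$$

In part (b), the best assortment is a hidden union of $k$ groups of products. Its advantage comes from a correlation that is visible only when all $k$ groups are examined for the same customer type. Taking $k$ logarithmic gives the following.

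**Corollary 1.** *Consider the MCST model with $n$ sufficiently large, and let $c>0$ be a sufficiently small absolute constant.*

*(a) If $K=n$ and $\epsilon\le c$, the worst-case number of customers needed for $\epsilon$-accuracy is $\tilde\Theta(n/\epsilon^2)$.*

*(b) If $\log_2n+2\le K\le n$ and $\epsilon\le c/\log^3n$, this number is $\tilde\Theta(n^2/(K\epsilon^2))$.*

*(c) If $\epsilon\le c/\log^3n$, any procedure that outputs a function $F'$ with $\mathbb E\max_{S\subseteq\mathcal N}|F'(S)-F(S)|\le\epsilon$ on every instance needs $\tilde\Omega(n^2/\epsilon^2)$ customers.*

## 6. A Polynomial Time Solver

For the MCST model, the exact solver in Theorem 1 can be the mixed integer program of Nip, Wang and Wang with a cardinality constraint added. The following theorem gives a polynomial time alternative.

**Theorem 3.** *For the model of Section 3 with known parameters, any $K$ and any $\xi>0$, there is a randomized $(4/9-\xi)$-approximate solver with running time polynomial in the input size and $1/\xi$.*

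Together, Theorems 1 and 3 give a polynomial time learner that earns at least $\frac49\mathrm{OPT}-\epsilon$ in expectation after $\tilde O(n(1+m/K)/\epsilon^2)$ customers. In the customization model, the solver of El Housni and Hennebelle (2026) replaces $4/9$ by $1/2$.

## 7. Conclusion

The single transition model has quadratically many parameters, but near-optimal unconstrained decisions can be learned from nearly linearly many customers. A capacity $K$ multiplies the data requirement by about $n/K$, and this is unavoidable in the range of Corollary 1.

Three questions remain open. First, our bounds do not match for very small $K$. Second, our experiments may recommend long lists, so a limit on the size of recommended sets needs a separate analysis. Third, running our learner with an exact solver and then committing gives regret $\tilde O(n^{1/3}T^{2/3})$ over $T$ periods in the unconstrained MCST model. We do not know the optimal regret.

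## Appendix

**Proof of Lemma 1.** Each product of $U$ is retained with probability $K/|U|$. A type with $a_j\in U$ still buys $a_j$ if it is retained. For a type with $a_j\notin U$, deleting products can only increase the purchase probability of each retained product of $R_j$. Taking expectations proves the first claim. The second follows because revenues are at most $1$. $\square$

**Proof of Lemma 2.** Suppose $F(S\cup\{i\})>F(S)+2/K$. By Lemma 1, either $S\cup\{i\}$ is feasible or one of its $K$-subsets has value above $F(S)+1/K$. Since $0\le F\le1$, at most $K$ such moves are possible. This proves the first two claims.

By (2), the products of $S$ contribute $\theta_j/W_j\le1$ to $I_j(S)$. For $i\notin S$, applying (1) to $R_j(S)\cup\{i\}$ gives

$$g_j(S\cup\{i\})-g_j(S)\ge\frac{v_{ji}(r_i-\theta_j)^+}{W_j+v_{ji}}\ge\tfrac12(r_i-\theta_j)^+\min\{1,v_{ji}/W_j\}.$$

Adding $i$ changes the revenue from a type with $a_j=i$ by at least $-1$, and leaves its $g_j$ unchanged. Stability therefore implies

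$$\sum_{j:a_j\notin S}\lambda_j\big(g_j(S\cup\{i\})-g_j(S)\big)\le\frac2K+\sum_{j:a_j=i}\lambda_j.$$

Summing over $i\notin S$ gives $\sum_{j:a_j\notin S}\lambda_jI_j(S)\le1+2(2L+1)\le7L$, which proves the last claim. $\square$

**The good event.** We impose the conditions below, and one more in each of the proofs of Lemmas 4 and 5. In total there are $\mathrm{poly}(m,n,1/\eta,\kappa)$ inequalities, each failing with probability $O(e^{-\Omega(\kappa)})$. For large $C_0$, all hold with probability at least $1-\eta$. The constants hidden in Lemmas 3–5 do not depend on $C_0$. For the analysis, we let every run of Algorithm 1 continue until it finishes. Probabilities concerning Step 3 are conditional on $\hat\lambda$, the lists, and the outcomes of Steps 1 and 2 for all types.

(G1) We have $\|\hat\lambda-\lambda\|_1\le\eta$, and $\lambda_j\ge\hat\lambda_j/2$ for every active type. The first bound follows from $\mathbb E\|\hat\lambda-\lambda\|_1\le\eta/\sqrt\kappa$ and McDiarmid's inequality. The second follows from Chernoff's bound.

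(G2) The lists of type $j$ partition $\mathcal N\setminus\{a_j\}$. Indeed, for $i\ne a_j$, each $B_\ell$ contains $i$ and omits $a_j$ with probability at least $1/(6L)$. Moreover, let $D_i^\ell(b)$ be the part of $D_i(b)$ that comes from list $\ell$. For all $i$, $\ell$ and powers of two $1\le b\le t$,

$$D_i^\ell(b)\le2D_i(b)/L+\kappa b.\tag{3}$$

This is Chernoff's bound for the sum over $B_\ell$, which is valid for sampling without replacement (Hoeffding 1963).

(G3) Every test is correct. This follows from Chernoff's bound, because the no-purchase probability is at least $1/(1+b)$ when $v(A)\le b$, and at most $2/(3(1+b))$ when $v(A)\ge2b$. Consequently a cell of level $b$ and rank $k$ has $v(C)\le4b$. Since $bk\le Q$, its products satisfy

$$E_i\ge\kappa Q/(bk)\ge\kappa.\tag{4}$$

(G4) Put $\tilde v_i=Y_i/E_i$ and $\beta_i=\frac1{10}\sqrt{\kappa/E_i}\le\frac1{10}$. We require $|Y_0(C)/E_i-1|\le\beta_i$ for each cell $C$ and $i\in C$. We also require $|\tilde v(A)-v(A)|\le(1+v(A))/10$ when $A$ is a cell or the sampled part of $R_j(S^*)$. Both follow from (4) and Bernstein's inequality for Poisson sums. They imply, for sampled $i$ and for these sets $A$,

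$$\hat v_i\ge(1-\beta_i)\tilde v_i,\qquad(1-\beta_i)\hat v_i\le\tilde v_i\le1.1\,\hat v_i,\tag{5}$$

$$0.8\,v(A)-0.1\le\hat v(A)\le2v(A)+1.\tag{6}$$

(G5) Every run finishes in time. Step 1 uses $O(Q\log n)$ tests of $\kappa$ customers each. Step 2 uses $O(\kappa Q)$ customers per level. Each pair of a level and a rank belongs to at most two cells, so Step 3 uses a Poisson number of customers with mean $O(\kappa Q\log Q\log t)$. With the stated probability, a run therefore needs $O(\kappa^3Q_j)$ customers. By (G1) this is $O(\lambda_j\kappa^5(m+K)/\eta^2)$. By Chernoff's bound, that many arrive while $B_\ell$ is offered.

We also record a consequence of Chernoff's bound for $X$:

$$b\le2w\ \text{ and }\ D_i^*(b)\gtrsim\kappa Lw/\eta\quad\Longrightarrow\quad\Pr_X\big[v^*(\{i'\in X:i'<i\})\ge w\big]\ge1-\eta.\tag{7}$$

Indeed, the sum of $\min\{v^*_{i'},b\}$ over this random set has independent terms of size at most $2w$ and mean $\gtrsim\kappa w$.

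**Proof of Lemma 3.** By (G3), each segment $P\cup\{p\}$ satisfies $v(P)\le2$ and $v(P)+v_p\ge1$. A pivot that reaches level $b\ge2$ has $v_p\ge b$. There are at most $Q$ pivots in a list, so none is censored at $1$. Thus censored products satisfy $\hat v_i\le v_i$. By (6), a pivot that reaches level $b\ge2$ has $\hat v_p\ge b/2$, whether it ends up sampled or censored. This proves the first assertions of (a) and (b).

Fix a power of two $1\le b\le t$. We first show that, for every list $\ell$ and every $i\in\mathcal N$,

$$\min\{D_i^\ell(b),Q\}\lesssim\hat D_i^\ell(b)+1.\tag{8}$$

For a segment, let $d$ and $\hat d$ be the sums of $\min\{v_{i'},b\}$ and $\min\{\hat v_{i'},b\}$ over its products. If its pivot is sampled, (6) gives $\hat v(P)+\hat v_p\ge0.6$. If its pivot is censored, $\hat v_p\ge2$. Hence $\hat d\ge0.6$ in both cases.

Suppose some product $i'<i$ of the list is censored at a value $b'<b$. If $b'=0$, it is preceded by $Q$ segments. If $b'\ge2$, it is preceded by $Q/b'$ pivots that reached level $b'$. In either case $\hat D_i^\ell(b)\ge Q/2$, and (8) holds.

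Otherwise, every pivot $p<i$ of the list is sampled or is censored at a value of at least $b$. It therefore satisfies $\min\{\hat v_p,b\}\ge0.8\min\{v_p,b\}-0.1$, and its segment has $d\le2+\min\{v_p,b\}\lesssim\hat d$. The products of the list that precede $i$ consist of such segments and a remainder of true weight at most $2$. This proves (8).

Next we show that, for both choices of $v^*$,

$$\min\{D_i^\ell(b),Q\}\lesssim\kappa b+D_i^*(b)/L.\tag{9}$$

This follows from (3) if $v^*=v$ or if $D_i(b)\le\kappa bL$. In the remaining case, put $u=3D_i(b)/L$. By (3), every list $\ell'$ has $D_i^{\ell'}(b)\le u$, so

$$\min\{D_i^{\ell'}(b),Q\}\ge D_i^{\ell'}(b)\,\min\{u,Q\}/u.$$

Summing over the lists and using (8) gives $\frac L3\min\{u,Q\}\lesssim\hat D_i(b)+\Lambda$. Since $\Lambda\le2\kappa L$ and $D_i^\ell(b)\le u$, we obtain (9).

(a) Let $i$ be sampled in list $\ell$ with level $b$ and rank $k$. If $b=1$, it is preceded by $k-1$ segments. If $b\ge2$, it is preceded by $k-1$ pivots of weight at least $b$. So $(k-1)b\le\min\{D_i^\ell(b),Q\}$, and (9) gives $bk\lesssim\kappa b+D_i^*(b)/L$. Now use (4) and $Q=\kappa t/\eta$.

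(b) Let $i$ be censored below $t$ in list $\ell$, and put $b=\max\{1,\hat v_i\}$. The same count gives $D_i^\ell(b)\ge Q$. Since $\kappa b\le\eta Q$ and $\eta$ is small, (9) gives $\hat D_i(t)\ge\hat D_i(b)\gtrsim LQ$.

(c) Let $i\in R$ be sampled at level $b$. Then $b\le2W$ by (a). Products before $i$ have revenue at least $r_i$, so

$$(r_i-\theta)D_i^*(b)\le2\sum_{i'<i}(r_{i'}-\theta)\min\{v^*_{i'},W\}\le2WI.$$

Part (a) now gives $(r_i-\theta)/E_i\lesssim\eta WJ/(\kappa t)$. Multiply by $v_i^*$ and sum, using $v^*(R)\le W$. $\square$

**Proof of Lemma 4.** Compute $\theta,R,W,J$ at $S^*$ from the true weights, and put $\Psi=\eta J+1/t$. Note that $\sqrt{\eta J/t}\le\Psi$.

Suppose some $i\in R$ is censored. If $\hat v_i=t$, then $\hat g(\{i\})\ge r_it/(1+t)\ge\theta-1/t$. If $\hat v_i<t$, apply Lemma 3(b) and (7). With probability at least $1-\eta$, the products of $X$ before $i$ have estimated weight at least $t$, and then $\hat g(X)\ge\theta-1/t$. The lemma follows in both cases.

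Now suppose all products of $R$ are sampled. Put $c_i=r_i-\theta\in(0,1]$ and $V=\sum_{i\in R}v_ic_i/E_i$. By Lemma 3(c), $\sqrt{\kappa V}\lesssim W\Psi$. A nonnegative combination of independent Poisson variables with variance at most $V$ falls more than $\sqrt{2\kappa V}$ below its mean with probability at most $e^{-\kappa}$. We may therefore include in the good event the inequality

$$\sum_{i\in R}(1-\beta_i)\tilde v_ic_i\ge\sum_{i\in R}(1-\beta_i)v_ic_i-\sqrt{2\kappa V}.$$

By (2), $\sum_Rv_ic_i=\theta\le1$, so the Cauchy–Schwarz inequality gives $\sum_R\beta_iv_ic_i\le\sqrt{\kappa V}$. Together with (5), this yields $\sum_R\hat v_ic_i\ge\theta-O(W\Psi)$. By (6), $1+\hat v(R)\ge0.8W$. Applying (1) with the estimated weights gives $\hat g(S^*)\ge\theta-O(\Psi)$, and $\hat g$ is monotone. $\square$

**Proof of Lemma 5.** *Definition of $Z_j$.* Fix $S$ and a type. For a vector $\varphi\ge0$ that does not depend on the counts, let

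$$\Phi(\varphi)=\sum_{i\in S\text{ sampled}}\big(Y_i\ln(1+\varphi_i)-E_iv_i\varphi_i\big).$$

The Poisson generating function gives $\mathbb E e^{\Phi(\varphi)}=1$. Let $w$ range over the powers of two in $[1,10nt]$, let $u$ range over $\{0,1/t,\dots,1\}$, and let $p$ range over $\{0,\dots,n\}$. With $y=t/w$, consider the vectors

$$\varphi_i=\frac{y(r_i-u)^+}{E_i}\qquad\text{and}\qquad\varphi_i=\frac y{E_i}\,\mathbf 1\{i\le p,\ E_i\ge y\}.\tag{10}$$

Let $Z_j$ be the maximum of zero and the values of $\Phi$ at these vectors. There are fewer than $e^{\kappa/2}-1$ vectors, so $\mathbb E e^{Z_j}\le e^{\kappa/2}$. The $Z_j$ are independent across types, and Markov's inequality gives

$$\Pr\Big[\sum_jZ_j>\kappa(m+K)\Big]\le e^{-\kappa K}.$$

There are at most $(n+1)^K$ feasible sets. So we may include in the good event that $\sum_jZ_j\le\kappa(m+K)$ for all of them.

Now compute $\theta,R,W,J$ at $S$ from the *estimated* weights, and put $\Psi=\eta J+(1+Z)/t$. By (6), $W\le10nt$. Choose the power of two $w$ with $w\le W<2w$, and let $y=t/w$. Let $R'$ be the sampled part of $R$, and let $R^+=\{i\in S\cup X:r_i>\theta\}$. We may assume $Z\le t/10$, since otherwise the claim is trivial. We bound the numerator and the denominator of (1) for the set $R^+$ under the true weights.

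*The numerator.* Let $u$ be $\theta$ rounded up to a multiple of $1/t$, and put $c_i=(r_i-u)^+$. Then $c_i=0$ on $S\setminus R$, and $c_i\le r_i-\theta\le c_i+1/t$ on $R$. By (2),

$$\theta-W/t\le\sum_{i\in R}\hat v_ic_i\le1.$$

Let $V=\sum_{R'}\hat v_ic_i/E_i$. By Lemma 3(c), $V\lesssim\eta W^2J/(\kappa t)$. Using the first vector in (10), the inequality $\ln(1+x)\ge x-x^2/2$, and (5), we get

$$\sum_{R'}(\tilde v_i-v_i)c_i\le\frac y2\sum_{R'}\frac{\tilde v_ic_i^2}{E_i}+\frac Zy\le yV+\frac Zy\lesssim W\Psi.$$

By (5) and the Cauchy–Schwarz inequality,

$$\sum_{R'}(\hat v_i-\tilde v_i)c_i\le\sum_{R'}\beta_i\hat v_ic_i\le\sqrt{\kappa V}\lesssim W\Psi.$$

Censored products have $v_i\ge\hat v_i$. Combining these facts gives, for every $X$,

$$\sum_{i\in R^+}v_i(r_i-\theta)\ge\sum_{i\in R}v_ic_i\ge\theta-O(W\Psi).\tag{11}$$

*The denominator.* We claim that $1+v(R^+)\ge W/3$ with probability at least $1-\eta$ over $X$.

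Suppose first that $E_i\ge y$ for all $i\in R'$. Use the second vector in (10), with $p$ such that $R=\{i\in S:i\le p\}$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,

$$v(R')\ge\tfrac12\tilde v(R')-Z/y\ge0.45\,\hat v(R')-W/10.$$

Adding the censored products gives $1+v(R)\ge0.35W$.

Otherwise some $i\in R'$ has $E_i<t/w$. By Lemma 3(a) for $\hat v$, its level satisfies $b\le2W$. By Lemma 3(a) for the *true* weights,

$$\kappa^2w/\eta\lesssim\kappa b+D_i(b)/L.$$

Since $b<4w$ and $\eta$ is small, $D_i(b)\gtrsim\kappa LW/\eta$. By (7), with probability at least $1-\eta$ the products of $X$ before $i$ have true weight at least $W$. They all belong to $R^+$, which proves the claim.

When the claim holds, (1) and (11) give $\mathrm{Rev}(R^+)\ge\theta-O(\Psi)$. Its failure costs at most $\eta\le\Psi$ in expectation. $\square$

**Proof of Theorem 1.** The number of customers is $\kappa m/\eta^2+O(\Lambda\kappa^5(m+K)/\eta^2)$, as stated. The running time is clear from the algorithms and Lemma 2.

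Assume the good event. Let $\bar F$ be the objective with parameters $(\hat\lambda,v)$. By (G1), replacing $\lambda$ by $\hat\lambda$ changes the revenue of every policy by at most $\eta$. In particular, $\bar F(S^*)\ge\mathrm{OPT}-\eta$. We use four further facts:

- Inactive types have total $\hat\lambda$-mass at most $\eta$.
- Active types satisfy $\hat\lambda_j/t_j\le\eta/(\kappa(m+K))$.
- For every type, $\Pr[a_j\in X]\le\eta$.
- We have $\mathbb E|X|/K=\eta$.

Multiply the bound of Lemma 4 by $\hat\lambda_j$ and sum over the active types with $a_j\notin S^*$. Since $S^*$ is stable for $\bar F$, Lemma 2 and the first three facts give

$$\mathbb E_X\hat F(S^*\cup X)\ge\bar F(S^*)-O(\eta).$$

By Lemma 1 and the fourth fact, $\max_{|S|\le K}\hat F(S)\ge\mathrm{OPT}-O(\eta)$. Hence $\mathbb E\hat F(\hat S)\ge\alpha\,\mathrm{OPT}-O(\eta)$, where the expectation is over the solver.

Next sum the bound of Lemma 5 at $\hat S$ in the same way. This set is stable for $\hat F$, and $\sum_j\hat\lambda_j(1+Z_j)/t_j\le2\eta$ over the active types. So offering $\hat S\cup X$ and recommending its products with $r_i>\hat g_j(\hat S)$ earns at least $\hat F(\hat S)-O(\eta)$ in expectation under $(\hat\lambda,v)$.

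By Lemma 1, restoring the capacity costs at most $\eta$. Returning to $\lambda$ costs at most $\eta$, and so does the failure of the good event. The expected revenue is thus at least $\alpha\,\mathrm{OPT}-O(\eta)\ge\alpha\,\mathrm{OPT}-\epsilon$. $\square$

**Proof of Theorem 2(a).** Let the types be equally likely. Two products have revenues $1$ and $1/2$. Type $j$ gives them weights $1+\delta\sigma_j$ and $1$, where $\delta=96\epsilon\le1/2$ and the $\sigma_j$ are independent uniform signs. All other weights are zero. Then

$$\mathrm{Rev}_j(\{1\})=\frac12+\frac{\delta\sigma_j}{2(2+\delta\sigma_j)},\qquad\mathrm{Rev}_j(\{1,2\})=\frac12+\frac{\delta\sigma_j}{2(3+\delta\sigma_j)},$$

and $\mathrm{Rev}_j(\{2\})=1/4$. The best subset of $\{1,2\}$ determines $\sigma_j$, and any other subset loses at least $\delta/24$. An $\epsilon$-accurate learner therefore guesses the signs with average error probability at most $1/4$.

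Flipping one sign changes the law of the observations by Kullback–Leibler divergence $O(\delta^2T/m)$. By Pinsker's inequality, each error probability is at least $\frac12-O(\delta\sqrt{T/m})$. Hence $T\gtrsim m/\epsilon^2$. $\square$

**Proof of Theorem 2(b).** Put $h=\lfloor n/K\rfloor$ and $\rho=4m^{1/k}/h$. If $\rho>1/4$, then $n/K<32m^{1/k}$, and the bound follows from the estimate $T\gtrsim m/\epsilon^2$ just proved. So assume $\rho\le1/4$.

*The instances.* Write $K=ks+q$ with integers $s\ge1$ and $1\le q\le k$. There are $q$ *anchors* of revenue $1/2$, and $H=kh$ *groups* of $s$ products of revenue $1$. This uses at most $n$ products. Any others have zero revenue and zero weight.

One type has probability $19/20$. It has weight $1/k$ on each anchor and zero elsewhere. The other $m'=m-1$ types are *ordinary* and have probability $1/(20m')$ each. Ordinary type $j$ has a sign vector $\sigma_j\in\{\pm1\}^H$. It has weight $(1+\delta\sigma_{j\ell})/(ks)$ on each product of group $\ell$, and weight $\delta^{-2}$ on each anchor. The number $\delta$ is chosen below.

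For a set $A$ of $k$ groups, let $\chi_A(\sigma)=\prod_{\ell\in A}\sigma_\ell$. For uniform $\sigma$, write

$$\mathbb E\Big[\Big(\tfrac1k\textstyle\sum_{\ell\in A}\sigma_\ell\Big)^+\chi_A(\sigma)\Big]=\zeta\gamma,\qquad\zeta\in\{\pm1\},\quad\gamma\ge0.$$

The left side equals $\frac1{2k}2^{-k}\sum_i(-1)^i\binom ki|k-2i|$. The central second difference of $i\mapsto|k-2i|$ is $4$ at $i=k/2$ and zero elsewhere. Therefore

$$\gamma=\frac1{2k}\,2^{-(k-2)}\binom{k-2}{k/2-1}\ge\frac1{3k^{3/2}}.$$

Set $\delta=1600\epsilon/\gamma$. For small $c_1$ we have $\delta\le\gamma/160$.

Under $P_0$, the vectors $\sigma_j$ are independent and uniform. Under $P_A$, they are independent with density $1+\frac\zeta2\chi_A$ relative to the uniform law.

*An accurate learner finds $A$.* Adding a missing anchor raises $F$ by at least $\frac{19}{20}\cdot\frac1{8k}$. Removing a group product lowers $F$ by at most $\frac1{20}\cdot\frac2k$, which is smaller. Also, $F$ is monotone. So, without knowing the signs and without lowering $F$, we can change the output $S$ to contain all anchors and exactly $ks$ group products.

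Let $x_\ell$ be the fraction of group $\ell$ in $S$. Then $x\in[0,1]^H$ and $\sum_\ell x_\ell=k$. Put $y_j=\frac1k\sum_\ell x_\ell\sigma_{j\ell}$. The best recommendation for an ordinary type consists of the group products, with or without the anchors, so

$$g_j(S)=\frac12+\max\left\{\frac{\delta y_j}{2(2+\delta y_j)},\ \frac{\delta y_j}{2(2+\delta y_j+q\delta^{-2})}\right\}.$$

This is within $\delta^2$ of $\frac12+\frac\delta4y_j^+$. Hence, up to an additive constant and an error of at most $\delta^2/20$,

$$F(S)=\frac{\delta}{80}G(x),\qquad\text{where }G(x)=\frac1{m'}\sum_jy_j^+.$$

Under $P_A$, the variables $G(\mathbf 1_B)$ for $k$-sets $B\ne A$ have a common mean $\mu$, while $G(\mathbf 1_A)$ has mean $\mu+\gamma/2$. By Hoeffding's inequality and $m\ge C_1k^4\ln n$, with probability at least $0.99$ all these variables are within $\gamma/20$ of their means.

Write $x$ as a convex combination of indicator vectors of $k$-sets, and draw $\hat A$ from this combination. Let $\pi$ be the coefficient of $A$. Since $G$ is convex, on the event above we have $G(\mathbf 1_A)-G(x)\ge\frac\gamma2(0.8-\pi)$. Thus

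$$\mathrm{OPT}-F(S)\ge\frac{\delta\gamma}{160}(0.8-\pi)-\frac{\delta^2}{10}\ge10\epsilon\,(0.7-\pi).$$

The loss is always nonnegative, and its expectation is at most $\epsilon$. It follows that

$$P_A(\hat A=A)\ge0.59\quad\text{for every }A.\tag{12}$$

*Finding $A$ takes many customers.* Let $\tau$ be the transcript, including all internal randomness. Define a reference choice model for ordinary types by setting all signs to zero. Let $\mathcal L_j(\sigma_j)$ be the likelihood ratio of the responses of type $j$ relative to this model.

The likelihood of $\tau$ depends on the signs only through $\prod_j\mathcal L_j(\sigma_j)$. Under $P_0$, the posterior is therefore a product over types, with densities $f_j=\mathcal L_j/\|\mathcal L_j\|_1$. Here norms are taken with respect to the uniform law on $\{\pm1\}^H$. Writing $M_{jA}=\mathbb E_\sigma[f_j\chi_A]$, we have

$$\frac{dP_A}{dP_0}(\tau)=\prod_j\Big(1+\frac\zeta2M_{jA}\Big).$$

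The variable $M_{jA}$ is the posterior mean of $\chi_A(\sigma_j)$, so $|M_{jA}|\le1$ and $\mathbb E_0M_{jA}=0$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the laws of the transcript satisfy

$$\mathrm{KL}(P_0\|P_A)\le\frac14\sum_j\mathbb E_0M_{jA}^2.\tag{13}$$

Let $P^j$ be the law of $\tau$ when type $j$ follows the reference model and the other types have uniform signs. Then $dP_0/dP^j=\|\mathcal L_j\|_1$. For fixed $\sigma_j$, each factor of $\mathcal L_j(\sigma_j)$ lies in $[1-3\delta,1+3\delta]$ and has conditional mean $1$ under $P^j$. In each period, a factor occurs with probability $\lambda_j$. Hence

$$\mathbb E_0\|f_j\|_2=\mathbb E^j\|\mathcal L_j\|_2\le\big(\mathbb E^j\|\mathcal L_j\|_2^2\big)^{1/2}\le(1+9\delta^2\lambda_j)^{T/2}\le e^{\delta^2T/m'}.\tag{14}$$

The hypercontractive inequality states that $\sum_B\rho^{|B|}(\mathbb E f\chi_B)^2\le\|f\|_{1+\rho}^2$ for every real function $f$ on the cube and $0\le\rho\le1$ (O'Donnell 2014, Chapter 9). Since $\|f_j\|_1=1$, Hölder's inequality gives $\mathbb E_\sigma f_j^{1+\rho}\le\|f_j\|_2^{2\rho}$. As $\|f_j\|_2\ge1$, we obtain

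$$\sum_{|A|=k}M_{jA}^2\le\rho^{-k}\|f_j\|_2^{4\rho}.$$

Now use (13), (14), Jensen's inequality with $4\rho\le1$, and $\binom Hk\ge h^k$. The average of $\mathrm{KL}(P_0\|P_A)$ over $A$ is at most

$$\frac m4(\rho h)^{-k}e^{4\rho\delta^2T/m'}\le\frac1{64}e^{4\rho\delta^2T/m'}.$$

If $4\rho\delta^2T\le m'$, Pinsker's inequality bounds the average of $P_A(\hat A=A)$ by $h^{-k}+\sqrt{e/128}<0.2$. This contradicts (12). Therefore

$$T>\frac{m'}{4\rho\delta^2}\gtrsim\frac{m^{1-1/k}n}{k^3K\epsilon^2}.\qquad\square$$

**Proof of Corollary 1.** The upper bounds are Theorem 1 with $m=n$.

For the lower bounds, take a customization instance with $\lfloor n/2\rfloor$ products and $m=\lceil n/2\rceil$ types. Give each type its own new product, with zero revenue and zero weights, as its first choice. This is an MCST instance with $n$ products in which no customer arrives at an original product. Offering a new product has the same effect as recommending nothing to its type. So a learner for the MCST instance yields one for the customization instance.

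Theorem 2(a) now proves (a), and also (b) when $K\ge\lfloor n/2\rfloor$. For smaller $K$, apply Theorem 2(b) with the even integer $k\in[\log_2n,\log_2n+2)$, for which $m^{1/k}\le2$.

For (c), take the same $k$ and $K=k+1$. A maximizer $S$ of $F'$ among sets of at most $K$ original products satisfies $\mathbb E F(S)\ge\mathrm{OPT}-2\epsilon$. Here $\rho\le1/4$ for large $n$. In that case the proof of Theorem 2(b) uses only the value $F(S)$ of the output, and it allows arbitrary experiments. It gives $T=\tilde\Omega(n^2/\epsilon^2)$. $\square$

**Proof of Theorem 3.** In this proof $X$ denotes a generic set, and $X_{<i}=\{i'\in X:i'<i\}$. Let $\Delta_{ji}(X)=g_j(X_{<i}\cup\{i\})-g_j(X_{<i})$. By (1) and (2),

$$\Delta_{ji}(X)=\frac{v_{ji}\,(r_i-g_j(X_{<i}))^+}{1+v_j(X_{<i})+v_{ji}}.$$

Indeed, if $r_i>g_j(X_{<i})$, it is optimal to recommend all of $X_{<i}$ both before and after $i$ is added. Otherwise adding $i$ does not change the solution of (2). Thus $\Delta_{ji}$ is nonincreasing in $X$, which is the submodular order property of Udwani (2021). Since $g_j(X)=\sum_{i\in X}\Delta_{ji}(X)$, for all $S$ and $X$ we have

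$$g_j(S)\le g_j(S\cup X)\le g_j(X)+\sum_{i\in S\setminus X}\Delta_{ji}(X).$$

Let $\mathcal P=\{x\in[0,1]^n:\sum_ix_i\le K\}$, with the convention $x_\emptyset=r_\emptyset=0$. Define the affine function

$$U_X(x)=\sum_j\lambda_j\Big[x_{a_j}r_{a_j}+(1-x_{a_j})g_j(X)+\sum_{i\notin X}x_i\Delta_{ji}(X)\Big].$$

Then $U_X(\mathbf 1_S)\ge F(S)$ for all $S$ and $X$.

Given $x\in\mathcal P$, form $X$ from $K$ independent draws. Each draw selects $i$ with probability $1-(1+x_i)^{-1/K}\le x_i/K$, and selects nothing with the remaining probability. Then $|X|\le K$, and $p_i=\Pr[i\in X]=x_i/(1+x_i)$.

The membership indicators are negatively associated: increasing functions of disjoint sets of them have nonpositive covariance (Dubhashi and Ranjan 1998). Hence

$$x_i\,\mathbb E[\mathbf 1\{i\notin X\}\Delta_{ji}]\le x_i(1-p_i)\,\mathbb E\Delta_{ji}=p_i\,\mathbb E\Delta_{ji}\le\mathbb E[\mathbf 1\{i\in X\}\Delta_{ji}].$$

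With $G_j=\mathbb E g_j(X)$, summing over $i$ gives

$$\mathbb E U_X(x)\le\sum_j\lambda_j\big[x_{a_j}r_{a_j}+(2-x_{a_j})G_j\big].$$

The function $g_j$ is increasing and does not depend on whether $a_j\in X$. Negative association therefore also gives

$$\mathbb E F(X)\ge\sum_j\lambda_j\,\frac{x_{a_j}r_{a_j}+G_j}{1+x_{a_j}}.$$

For $z\in[0,1]$, both $1+z$ and $(1+z)(2-z)$ are at most $9/4$. Thus $\mathbb E F(X)\ge\frac49\mathbb E U_X(x)$.

It remains to choose $x$. For $N$ rounds, draw $X^s$ from the current point $x^s$, and take a projected gradient ascent step on $U_{X^s}$ over $\mathcal P$.

The $i$th partial derivative of $U_X$ lies between $-F(X\setminus\{i\})$ and $F(\{i\})$, so its absolute value is at most $\mathrm{OPT}$. By Lemma 1 with capacity one, the computable number $M=K\max_iF(\{i\})$ satisfies $\mathrm{OPT}\le M\le K\,\mathrm{OPT}$. The gradients therefore have norm at most $\sqrt nM$, and $\mathcal P$ has diameter at most $\sqrt n$. With step size $1/(M\sqrt N)$, the regret bound of Zinkevich (2003) gives

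$$\frac1N\sum_sU_{X^s}(x^s)\ge\max_{x\in\mathcal P}\frac1N\sum_sU_{X^s}(x)-\frac{nM}{\sqrt N}\ge\Big(1-\frac{nK}{\sqrt N}\Big)\mathrm{OPT}.$$

(If $M=0$, every assortment is optimal.) Take $N=\lceil(nK/\xi)^2\rceil$ and return the best of $X^1,\dots,X^N$. Its expected value is at least $\frac49(1-\xi)\mathrm{OPT}$. $\square$
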